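# Online Scheduling under Matroid Constraints via Learned Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Lattanzi, Lavastida, Moseley and Vassilvitskii showed that one predicted weight per machine breaks the $\Omega(\log m)$ barrier for online restricted assignment on $m$ machines. Their rounding step relies on each machine being a separate constraint. We study machines that share resources: those running at any moment must be independent in an arbitrary matroid.

Our main result is that doubly logarithmic online rounding is possible in every matroid. Suppose we know in advance a load vector of makespan at most $T\ge1$ that bounds the total fractional load of each machine. Then any fractional assignment of $n$ unit jobs within these bounds can be rounded online into $O(T\log\log n)$ time slots. For $T=1$ this is optimal up to a $\log\log\log n$ factor. The proof replaces graph shattering with the fractional Kahn–Kalai theorem.

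Some advance information is necessary. Without it, rounding loses $\Omega(\sqrt{\log m/\log\log m})$ even in graphic matroids. We show that suitably defined weights supply this information. Given an upper bound $T$ on the optimum and predicted weights with error $\eta$, we schedule jobs of arbitrary sizes with makespan $O(T\min\{(1+\log\eta)(\log\log m)^2,\log m\})$. All upper bounds hold with high probability against an oblivious adversary.

## 1 Introduction

Predictions can make online problems much easier than worst case analysis suggests. Scheduling gives a striking example. In restricted assignment, each arriving job must be placed on one of the machines it lists, and the best competitive ratio for makespan is $\Theta(\log m)$ [6]. Lattanzi et al. [14] reduced this to $\mathrm{poly}(\log\log m)$ with one accurately predicted weight per machine. They use the weights to build a fractional assignment, and then round it online without further help.

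Their machines work independently of each other, but real machines often compete for resources. A power limit may allow only a few servers in each rack and each hall to run at once. Running servers may need disjoint paths to a storage node, or distinct operators from a common pool. In each case, the sets of machines that can run together are the independent sets of a matroid. If $r$ is its rank function, the time needed to process a load vector $L$ is

$$\|L\|=\max_{S\neq\emptyset}\frac{L(S)}{r(S)}.$$

The free matroid, in which every set is independent, gives the usual makespan.

We ask whether the exponential improvement survives in this setting. Independent rounding and a union bound over flats lose $O(\log m/\log\log m)$. The method of [14] for doing better is local: a first random attempt leaves only small connected components of unassigned jobs. A matroid may impose exponentially many overlapping constraints, and we have no comparable way to break it into small pieces.

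Our first step is to decide what to predict. We keep one weight per machine but give it a second role. Besides splitting jobs fractionally, it sets the machine's priority for shared resources. We call weights *good* if they work in both roles (Definition 3.2).

**Theorem 1.1 (Theorem 3.1 restated).** *Let $T$ be a known upper bound on the optimal makespan. In every matroid, good weights exist and take $O(\log\log m)$ bits per machine. From predictions with error $\eta$, one can compute online a fractional assignment of makespan $O((1+\log\eta)T)$.*

Our main contribution is the rounding algorithm. A *slot* is a set of jobs placed on distinct machines that form an independent set. The algorithm gives each unit job both a machine and a slot on arrival.

**Theorem 1.2 (Theorem 5.1 restated).** *Fix any matroid and a known vector $b$ with $\|b\|\le T$, where $T\ge1$. Suppose at most $n$ unit jobs arrive with fractional assignments whose total load on each machine $i$ is at most $b_i$. A randomized online algorithm places every job on a machine in its support and uses $O(T\log\log n)$ slots with high probability.*

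We call $b$ the *budget*. It reveals nothing about the individual jobs, and its entries may all be tiny, so it need not indicate which machines any integral schedule uses. The lower bound of [14] shows that $\Omega(\log\log n/\log\log\log n)$ slots can be necessary with $T=1$, already in the free matroid. Theorem 1.2 also extends to $\kappa$ simultaneous matroid constraints at a further cost of $O(\kappa^2)$.

In the free matroid the budget is automatic, since one can take $b_i=T$. In general it cannot be dropped.

**Theorem 1.3 (Theorem 6.1 restated).** *Without advance information about the jobs, randomized online rounding of unit jobs loses a factor $\Omega(\sqrt{\log m/\log\log m})$ in graphic matroids. This holds even if the algorithm chooses only machines and not slots.*

So the plan of [14], which uses predictions only in the fractional stage, fails for matroids. Using the weights in both stages recovers its guarantee.

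**Corollary 1.4.** *For any matroid, given an upper bound $T$ on the optimal makespan and predictions of good weights with error $\eta$, a randomized online algorithm has makespan*

$$O\big(T\cdot\min\{(1+\log\eta)(\log\log m)^2,\ \log m\}\big)$$

*with high probability. If all jobs have the same size, $(\log\log m)^2$ improves to $\log\log m$.*

### 1.1 Related Work

Allocation in proportion to weights was studied by Agrawal et al. [2]. Lattanzi et al. [14] used such weights as predictions, and we borrow their idea of halving a weight when an error is detected. Later work studied learnability [15] and other objectives [8]. Li and Xian [17] extended the predictions to unrelated machines and found the optimal rounding loss, $\Theta(\log\log m/\log\log\log m)$. We do not improve their bound for the free matroid. To our knowledge, no $\mathrm{poly}(\log\log)$ bound was known for general matroids.

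Doubly logarithmic bounds also arise from the power of two choices [5], recently extended to i.i.d. edges from any known graph [7]. These results again concern separate machines. Our repeated squaring resembles the layered induction of [5], but it tracks a different quantity.

Hathcock et al. [13] study online assignment under submodular constraints, with the goal of maximizing value. Closer to us are the online contention resolution schemes of Feldman, Svensson and Zenklusen [11]. Given a known point in a scaled matroid polytope, these keep each sampled element with constant probability. Our priority levels and the rank count in Lemma 3.3 adapt their chain decomposition. The new difficulty is that no job may be discarded, and simply repeating such a scheme takes logarithmically many rounds.

Concentration for matroid contention resolution is studied in [1], and offline coloring of matroid intersections in [4]. Reductions to partition matroids, which would let one apply [14] directly, face obstructions already for binary matroids [16].

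Our main external tool is the threshold theorem of Frankston, Kahn, Narayanan and Park [12]. We apply it after extracting a core, as in the sunflower bound of Alweiss et al. [3]. We also use an entropy coupling in the style of Marton [18].

## 2 Preliminaries

### 2.1 Problem Definition and Notation

We are given a loopless matroid $M$ with rank function $r$ on a set $E$ of $m$ machines. Write $\mathrm{span}(A)=\{i:r(A\cup\{i\})=r(A)\}$, and write $M/A$ for the contraction of $A$. For a vector $u$, let $u(S)=\sum_{i\in S}u_i$.

Job $j$ has a size $p_j>0$ and a nonempty list $N(j)\subseteq E$. It must be placed irrevocably on a listed machine when it arrives. The makespan of the resulting load vector $L$ is $\|L\|$. By Edmonds' description of the matroid polytope [10], this is the length of the shortest preemptive schedule whose set of running machines is always independent.

A fractional assignment gives each job a probability vector $x_j=(x_{ij})_i$ supported on $N(j)$. Its load vector is $\sum_jp_jx_j$. If the optimal integral makespan is at most $T$, then every $p_j\le T$ and $\sum_jp_j\le Tm$.

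For $u\in\mathbb R_{\ge0}^E$, the random set $R(u)$ contains each $i$ independently with probability $1-e^{-u_i}$.

**Technical Assumptions.** The input is fixed before the algorithm makes any random choices. The algorithm knows $T$ and has a rank oracle. When a bound is stated in terms of $n$, it also knows $n$, an upper bound on the number of jobs. We take $m,n\ge4$. "With high probability" means probability $1-n^{-\gamma}$, or $1-m^{-\gamma}$ for bounds in terms of $m$, for any fixed $\gamma$. All our algorithms run in polynomial time.

### 2.2 Prediction Error

The error of a prediction $\hat w>0$ with respect to weights $w>0$ is

$$\eta=\frac{\max_i\hat w_i/w_i}{\min_i\hat w_i/w_i}.$$

This is the measure of [14], written in scale invariant form. The algorithm does not know $\eta$. Its guarantees hold for every good $w$, and hence for the closest one.

## 3 Robust Fractional Assignments via Weights and Priorities

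This section proves the following theorem. It also establishes property (3.2), which the rounding algorithm needs.

**Theorem 3.1.** *Suppose the optimal makespan is at most $T$. There are good weights $w_i=2^{-\ell_i}$ with integers $0\le\ell_i\le O(\log^2m)$. Given predictions of any good weights with error $\eta$, Algorithm 1 has fractional makespan $O((1+\log\eta)T)$.*

Give each machine an integer *level* $\ell_i$ and the weight $w_i=2^{-\ell_i}$. Let $E_k$, $E_{\ge k}$ and $E_{>k}$ be the machines of level equal to, at least, and greater than $k$. Split jobs proportionally:

$$x_{ij}(w)=\frac{w_i}{w(N(j))}\quad(i\in N(j)),\qquad y(w)=\sum_jp_jx_j(w).\tag{3.1}$$

A machine at a high level attracts less work, and it also has priority over lower levels. In effect, level $k$ operates in the contraction $M/E_{>k}$.

**Definition 3.2.** The *exposure* of a machine $i\in E_k$ is

$$\Pr\Big[i\in\mathrm{span}\Big(\big(R(y(w)/(200T))\cap E_k\big)\cup E_{>k}\Big)\Big].$$

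The weights are *good* if every exposure is at most $1/16$.

Good weights remain good if we shift all levels equally, reorder the jobs, or delete jobs. In the free matroid, goodness says that $y_i(w)\le200\ln(16/15)\,T$. There it agrees with the notion in [14] up to a constant factor.

### 3.1 Good Weights Exist

**Lemma 3.3.** *Suppose some fractional assignment has makespan at most $T$. Start with all levels $0$, and repeatedly raise by one the level of any machine whose exposure exceeds $1/16$. All levels remain $O(\log^2m)$.*

*Proof.* Stop at any moment, and let $\ell$ and $y$ be the current levels and loads. Fix $k\ge0$. Weights only decrease, so whenever a machine $i\in E_{\ge k}$ was at level $k$, its load was at most $2^{\ell_i-k}y_i$. Put $u_i=2^{\ell_i-k}y_i/(200T)$ on $E_{\ge k}$ and $u_i=0$ elsewhere. Let $R=R(u)$.

List the machines of $E_{\ge k+1}$ in the order in which they left level $k$. When one of them left, the machines above level $k$ were exactly its predecessors. So each listed machine is spanned by $R$ and its predecessors with probability more than $1/16$.

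Let $A=E_{\ge k+2}$ and $d=r(E_{\ge k+1})-r(A)$. Add the listed machines to $R\cup A$ one at a time. Only the $d$ machines not spanned by $A$ and their predecessors can raise the rank, and each does so with probability less than $15/16$. On the other hand, the total increase is at least $d-|R\setminus A|$. Taking expectations,

$$\frac d{16}\le\mathbb E|R\setminus A|\le\frac{y(E_k)+2y(E_{k+1})}{200T}.$$

Summing over level $k$ and all higher levels gives $r(E_{\ge k+1})\le y(E_{\ge k})/(4T)$.

Let $g=\lceil2\log_2m\rceil$. Jobs whose lists lie in $E_{\ge k-g}$ have total size at most $T\,r(E_{\ge k-g})$. Every other job sends at most a fraction $m2^{-g}\le1/m$ of its size to $E_{\ge k}$, and the total size is at most $Tm$. Therefore

$$r(E_{\ge k+1})\le\frac{r(E_{\ge k-g})+1}{4}.$$

The rank thus at least halves every $g+1$ levels until it is zero. Since $M$ is loopless, a set of rank zero is empty. □

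The process must therefore stop, and it stops at good weights.

### 3.2 Correcting Predicted Weights Online

Set $\hat\ell_i=\lfloor\log_2(1/\hat w_i)\rfloor$ and $\hat E_{>k}=\{i:\hat\ell_i>k\}$. These sets never change. The algorithm records in $y_i^k$ the load placed on machine $i$ while it was at level $k$.

**Algorithm 1** Fractional assignment from predicted weights

1. Set $\ell=\hat\ell$, and set $y^k=0$ for all $k$.
2. When job $j$ arrives, first raise levels. While some machine $i$, at current level $k$, violates
$$\Pr\big[i\in\mathrm{span}\big(R(y^k/(200T))\cup\hat E_{>k}\big)\big]\le\tfrac18,\tag{3.2}$$
increase $\ell_i$ by one.
3. Assign $j$ by (3.1) with the current weights. Add $p_jx_{ij}$ to $y_i^{\ell_i}$ for each $i\in N(j)$.

The analysis only needs a test that reports a violation when the probability exceeds $1/8$ and reports none when it is at most $1/16$. Sampling makes all tests correct with high probability. We condition on the samples, so the fractional assignment is fixed independently of the later rounding.

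Let $\ell^*$ be the levels of good weights for which the prediction has error $\eta$, and put $\Delta=\lceil\log_2\eta\rceil$. After shifting $\ell^*$ by an integer, we have $\hat\ell\le\ell^*\le\hat\ell+\Delta$.

**Lemma 3.4.** *Throughout Algorithm 1, $\ell\le\ell^*$.*

*Proof.* Suppose this has held so far and that $\ell_i=\ell_i^*=k$. Use stars for the level sets and loads of the good weights. Then $\hat E_{>k}\subseteq E^*_{>k}$.

A machine $i'$ with $y^k_{i'}>0$ lies in $E^*_{>k}$ or in $E^*_k$. In the second case, whenever it was at level $k$, its numerator in (3.1) was the good one and its denominators were at least the good ones. So $y^k_{i'}\le y^*_{i'}$.

The probability in (3.2) is therefore at most the exposure of $i$ under the good weights. This is at most $1/16$, so $i$ is not raised. □

We view the output as an assignment in the direct sum

$$M^\oplus=\bigoplus_k M/\hat E_{>k}.$$

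Work placed on machine $i$ at level $k$ goes to the copy $(i,k)$ in the $k$-th summand. By Lemma 3.4, every copy used has $0\le k-\hat\ell_i\le\Delta$.

**Lemma 3.5.** *An independent set of $M^\oplus$ consisting of such copies splits into at most $4\Delta+1$ independent sets of $M$. The split can be made online without knowing $\Delta$.*

*Proof.* Give $(i,k)$ the label $(s,\ k\bmod2^s)$, where $s\ge0$ is least with $2^s>k-\hat\ell_i$. At most $4\Delta+1$ labels occur.

Suppose $(i,k)$ and $(i',k')$ share a label and $k'>k$. Then $\hat\ell_{i'}>k'-2^s\ge k$, so $i'\in\hat E_{>k}$. Within one label, the part at level $k$ is thus disjoint from all higher parts and stays independent when they are contracted. By induction from the highest level, the union is independent in $M$. □

*Proof of Theorem 3.1.* Lemma 3.3 gives existence. To bound the makespan, let each job $j$ draw each machine $i$ independently with probability $1-e^{-\alpha_{ij}}$, where $\alpha_{ij}=p_jx_{ij}/(200T)$. Regard each draw as a copy in $M^\oplus$ at the machine's current level. Keep a draw if it is the job's only draw and is not spanned by earlier draws.

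Since $\sum_i\alpha_{ij}\le1/200$, property (3.2) shows that $j$ keeps $i$ with probability at least $\frac78e^{-1/200}\alpha_{ij}\ge\alpha_{ij}/2$. The kept copies are independent in $M^\oplus$. By Lemma 3.5, at most $(4\Delta+1)r(S)$ of them lie on any set $S$ of machines. Taking expectations, the fractional load of $S$ is at most $400(4\Delta+1)T\,r(S)$. □

## 4 Overview of the Rounding Algorithm

We want the probability that a job is still unassigned to square each time we add a constant number of slots. Bounding this probability for each job is not enough, because unassigned jobs may occur together and block each other. We maintain a stronger property. A random set $J$ of jobs is *$\varepsilon$-spread* if

$$\Pr[S\subseteq J]\le\varepsilon^{|S|}\quad\text{for every fixed set }S.$$

**Blocking is expensive.** A machine is blocked in a slot if it is spanned by the machines already there. Property (3.2) says that a typical random sample blocks little fractional mass. We show that each machine added to such a sample, however it is chosen, blocks only a constant amount of further mass on average. This is the only step that uses the rank function.

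**The first stage.** Conditioning a sample on an event of probability $e^{-D}$ does no more harm than adding $D$ machines to a denser sample. So blocking all jobs of a set $S$ has probability $e^{-\Omega(|S|)}$. After $O(\log\log n)$ independent slots, the remaining jobs are $1/\mathrm{polylog}(n)$-spread.

**The second stage.** The remaining jobs no longer form a product distribution. We condition on the failure of all jobs in $S$ and extract a core of placements that this makes unusually likely. By the threshold theorem, with probability at least $1/2$ an independent sample covers everything outside the core in some failing execution. Since blocking is expensive, the core must be large. Since the jobs are spread, a large core is very unlikely. Together these facts turn $\varepsilon$ into $\varepsilon^2$.

## 5 The Rounding Algorithm and Its Analysis

**Theorem 5.1.** *Let $b$ be known, with $\|b\|\le T$ and $T\ge1$. Any sequence of at most $n$ unit jobs with $\sum_jx_j\le b$ can be rounded online into $O(T\log\log n)$ slots with high probability, with each job placed in the support of its vector.*

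### 5.1 Light Sequences

In Sections 5.1–5.3, fix any matroid and a sequence of at most $n$ probability vectors $x_j$ on its ground set. Let $\Omega=\{(i,j):x_{ij}>0\}$.

A *sample of rate $\alpha$* contains each $(i,j)\in\Omega$ independently with probability $1-e^{-\alpha x_{ij}}$. Rates add when we take the union of independent samples. For $R\subseteq\Omega$, let $R_{<j}$ be the set of machines paired in $R$ with jobs before $j$.

The sequence is *light* if a sample $R$ of rate $2$ satisfies

$$\Pr[i\in\mathrm{span}(R_{<j})]\le\tfrac18\quad\text{for all }(i,j)\in\Omega.$$

**Proposition 5.2.** *Algorithm 2 rounds a light sequence into $O(\log\log n)$ slots with probability at least $1-n^{-\gamma}$.*

Let $\delta=1/(4K\log n)$, where $K$ is the constant of Theorem A.1.

**Algorithm 2** Rounding a light sequence

1. *First stage.* Use $\lceil7\ln(4/\delta^2)\rceil$ slots. Each has its own independent sample $W$ of rate $1/4$, generated as jobs arrive. A slot *serves* job $j$ if its sample contains a pair $(i,j)$ with $i\notin\mathrm{span}(W_{<j})$. If some slot serves $j$, place $j$ in one such slot, on such a machine.
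2. *Second stage.* An unplaced job goes through $\lceil\log_2((\gamma+1)\log_2n)\rceil$ rounds, each with $64$ slots of its own. In a round, it looks for a slot whose current machine set $I$ has $x_j(\mathrm{span}(I))\le1/2$. If there is one, it joins the first such slot, on a machine drawn from $x_j$ conditioned to lie outside $\mathrm{span}(I)$. Otherwise it *fails* the round and moves on.
3. A job that fails every round gets a new slot.

Each placed machine lies outside the span of those already in its slot, so all slots are valid. The next lemma is used in both stages.

**Lemma 5.3.** *Let the sequence be light. Let $R$ be a sample of rate $1$, and let $Z$ be a random set of machines that may depend on $R$. For every fixed set $S$ of jobs,*

$$\mathbb E\sum_{j\in S}x_j\big(\mathrm{span}(R_{<j}\cup Z)\big)\le\frac{|S|}8+2\,\mathbb E|Z|.$$

*Proof.* Draw a sample $R'$ of rate $1$ independently of $(R,Z)$. Put

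$$G_j=R_{<j}\cup R'_{<j},\qquad A_j=\mathrm{span}(G_j\cup Z)\setminus\mathrm{span}(G_j).$$

Then $\mathrm{span}(R_{<j}\cup Z)\subseteq\mathrm{span}(G_j)\cup A_j$, and lightness gives $\mathbb E\,x_j(\mathrm{span}(G_j))\le1/8$.

Consider $\phi_j=r(G_j\cup Z)-r(G_j)$. It lies between $0$ and $|Z|$, and by submodularity it never increases with $j$. If $R'$ contains a pair $(i,j)$ with $i\in A_j$, then $\phi_{j+1}\le\phi_j-1$. Indeed, adding $i$ raises the rank of $G_j$ but not that of $G_j\cup Z$.

Given $R$, $Z$ and the pairs of $R'$ for earlier jobs, this happens with probability $1-e^{-x_j(A_j)}\ge x_j(A_j)/2$. Hence $\mathbb E\sum_jx_j(A_j)\le2\,\mathbb E|Z|$. □

### 5.2 Making the Remaining Jobs Spread

**Lemma 5.4.** *A given first stage slot serves no job of a fixed set $S$ with probability at most $e^{-|S|/7}$.*

*Proof.* Write the probability of this event as $e^{-D}$, and draw the slot's sample $W$ conditioned on the event. Reveal the pairs $\omega\in\Omega$ in order of their jobs. Let $q_\omega$ be the conditional probability that $\omega\in W$, given what has been revealed. Let $\pi_\omega=1-e^{-x_\omega/4}$ be its probability without any conditioning.

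The chain rule for relative entropy [9] gives

$$D=\mathbb E\sum_\omega d(q_\omega\|\pi_\omega),$$

where $d\ge0$ is the relative entropy between Bernoulli distributions. We bound $\beta=\mathbb E\sum_{j\in S}x_j(\mathrm{span}(W_{<j}))$ in two ways.

First, suppose $\omega=(i,j)$ with $j\in S$ and $i\notin\mathrm{span}(W_{<j})$. Then $q_\omega=0$, so $d(q_\omega\|\pi_\omega)=x_\omega/4$. Summing over these pairs gives $4D\ge|S|-\beta$.

Second, the variational formula for relative entropy gives

$$d(q\|\pi)\ge q-\ln(1+(e-1)\pi)\ge q-2\pi.$$

Also $2\pi_\omega\le x_\omega/2\le1-e^{-x_\omega}$. Generate $W$ from independent uniform variables $U_\omega\in[0,1]$, including $\omega$ when $U_\omega<q_\omega$. Let $R=\{\omega:U_\omega<1-e^{-x_\omega}\}$. Then $R$ is a sample of rate $1$, and

$$\mathbb E|W\setminus R|=\mathbb E\sum_\omega\big(q_\omega-(1-e^{-x_\omega})\big)_+\le D.$$

Apply Lemma 5.3 with $Z$ the set of machines appearing in $W\setminus R$. This gives $\beta\le|S|/8+2D$.

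The two bounds imply $6D\ge7|S|/8$, and hence $D\ge|S|/7$. □

The samples of different slots are independent. So the set of jobs reaching the second stage is $(\delta^2/4)$-spread.

### 5.3 Squaring the Spread

**Lemma 5.5.** *Suppose the set $J$ of jobs reaching a round is $\varepsilon$-spread, with $\varepsilon\le\delta^2/4$. Then the set of jobs failing that round is $\varepsilon^2$-spread.*

*Proof.* Let $W$ be the set of triples $(i,j,c)$ such that job $j$ is placed on machine $i$ in slot $c$ of this round. For a set $Q\subseteq\Omega\times[64]$, write $x^Q=\prod_{(i,j,c)\in Q}x_{ij}$.

The set $J$ is independent of this round's random choices. Given $J$ and the round's earlier choices, a job $j\in J$ selects a specified triple with probability at most $2x_{ij}$. Each job selects at most one triple. Therefore

$$\Pr[Q\subseteq W]\le(2\varepsilon)^{|Q|}x^Q.\tag{5.1}$$

Fix a set $S$ of jobs. Let $\mathcal F$ be the event that all of them reach and fail the round, and assume $\Pr[\mathcal F]>0$. Choose a set $Z$ of triples, the core, to maximize

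$$\frac{\Pr[Z\subseteq W\mid\mathcal F]}{\delta^{|Z|}x^Z}.$$

The empty set has ratio $1$, so the maximum is at least $1$. With (5.1) this yields

$$\Pr[\mathcal F]\le(2\varepsilon/\delta)^{|Z|}.\tag{5.2}$$

It remains to show that $Z$ is large. By maximality, every $Q$ disjoint from $Z$ satisfies

$$\Pr[Q\subseteq W\mid\mathcal F,\ Z\subseteq W]\le\delta^{|Q|}x^Q.$$

Also $|W|\le n$. So Corollary A.2 applies to $W\setminus Z$ under this conditioning.

Take independent samples $R^1,\dots,R^{64}$ of rate $1$, one for each slot, and regard them together as a set of triples. With probability at least $1/2$, they contain $W^*\setminus Z$ for some outcome $W^*$ in which $\mathcal F$ occurs. Let $Z^c$ be the set of machines in the triples of $Z$ for slot $c$. In that outcome, the machines in slot $c$ when job $j$ arrives all lie in $R^c_{<j}\cup Z^c$. Since every $j\in S$ failed,

$$x_j\big(\mathrm{span}(R^c_{<j}\cup Z^c)\big)>\tfrac12\quad\text{for all }j\in S\text{ and all }c.$$

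Sum over $j$ and $c$, take expectations, and apply Lemma 5.3 to each slot. This gives

$$\frac12\cdot64\cdot\frac{|S|}2\le64\cdot\frac{|S|}8+2|Z|,$$

so $|Z|\ge4|S|$. Since $(2\varepsilon/\delta)^2\le\varepsilon<1$, inequality (5.2) gives $\Pr[\mathcal F]\le\varepsilon^{2|S|}$. □

*Proof of Proposition 5.2.* By Lemmas 5.4 and 5.5, a given job is unplaced after $t$ rounds with probability at most $2^{-2^t}$. After the last round this is at most $n^{-\gamma-1}$. A union bound shows that step 3 is never used, with probability at least $1-n^{-\gamma}$. The two stages have $O(\log\log n)$ slots in total. □

### 5.4 From Weights and Budgets to Light Sequences

**Lemma 5.6.** *Consider a fractional assignment in $M^\oplus$ in which every copy $(i,k)$ receiving work satisfies (3.2) at that time and has $k-\hat\ell_i\le\Delta$. Let $s\le T$. Any fixed subsequence of at most $n$ jobs, each of size at least $s$, can be placed online in $O((\Delta+1)(T/s)\log\log n)$ slots of $M$ with high probability.*

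*Proof.* Take the direct sum of $B=\lceil400T/s\rceil$ copies of $M^\oplus$, and divide each job's vector equally among them. Consider a sample of rate $2$ for the subsequence. In any one of these summands, the jobs before $j$ select $(i,k)$ with probability at most

$$1-\exp\Big(-\frac{2y_i^k}{sB}\Big)\le1-\exp\Big(-\frac{y_i^k}{200T}\Big),$$

where $y^k$ is evaluated just before job $j$. These selections are independent. By (3.2), the new sequence is light.

Apply Proposition 5.2. Each resulting slot splits into $B$ independent sets of $M^\oplus$. By Lemma 3.5, each of those splits into at most $4\Delta+1$ slots of $M$. □

*Proof of Theorem 5.1.* Apply Lemma 3.3 to the instance with one job of size $b_i$ and list $\{i\}$ for each $i$ with $b_i>0$. Its load vector is $b$ for all weights. Running the process with the sampling test gives levels $\hat\ell$ in which every exposure is at most $1/8$.

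Send all work on machine $i$ to the copy $(i,\hat\ell_i)$. The load never exceeds $b$, so (3.2) always holds. Now apply Lemma 5.6 with $\Delta=0$ and $s=1$. □

### 5.5 Several Matroids

**Corollary 5.7.** *Suppose $b$ has makespan at most $T\ge1$ in each of $\kappa$ matroids on $E$, and every slot must be independent in all of them. Then Theorem 5.1 holds with $O(\kappa^2T\log\log n)$ slots.*

*Proof.* Compute levels separately in each matroid, with thresholds $1/(16\kappa)$ and $1/(8\kappa)$ and with $200\kappa T$ in place of $200T$. The factors of $\kappa$ cancel in Lemma 3.3. Identify $i$ with its copy $(i,\hat\ell_i)$ in each of the $\kappa$ resulting direct sums, and take $\lceil400\kappa T\rceil$ copies of the whole system.

In Sections 5.1–5.3, replace span by the union of the $\kappa$ spans. The sequence is light by a union bound. In Lemma 5.3, sum the $\kappa$ potentials, which replaces $2\,\mathbb E|Z|$ by $2\kappa\,\mathbb E|Z|$.

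Lemma 5.4 then gives $(4+2\kappa)D\ge7|S|/8$, and Lemma 5.5 holds with $64\kappa$ slots per round. So $O(\kappa\log\log n)$ slots suffice, and each splits into $O(\kappa T)$ slots of the original system. □

## 6 A Lower Bound for Rounding without Predictions

In a graphic matroid the machines are edges, and the independent sets are forests.

**Theorem 6.1.** *For infinitely many $m$, there is a graph with $m$ edges and a distribution over sequences of unit jobs with the following properties. The optimal makespan is always at most $2$. Splitting each job uniformly over its list always has makespan at most $4$. Every online algorithm, even one that knows the graph and the distribution, has makespan $\Omega(\sqrt{\log m/\log\log m})$ with probability at least $1/2$.*

### 6.1 The Basic Instance

Fix $h\ge2$ and a prime $q$ with $2h^{h+1}\le q\le4h^{h+1}$. The *points* are the elements of $V=(\mathbb F_q^2)^h$. For $k,a\in[h]$, a *$(k,a)$-line* is a set of $q$ points that agree outside coordinate $k$ and whose $k$-th coordinates form a line of slope $a$ in $\mathbb F_q^2$.

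Our graph is the bipartite incidence graph of points and lines. Let $e(v,k,a)$ be the edge from $v$ to the $(k,a)$-line through it. There are $h^2q^{2h}$ edges.

Choose a point $z$ and slopes $a_1,\dots,a_h\in[h]$ uniformly and independently. Put $V_1=V$. Let $V_{k+1}$ consist of those $v\in V_k$ for which $v_k$ lies on the line of slope $a_k$ through $z_k$.

In phase $k=1,\dots,h$, one job arrives for each $v\in V_k$, in lexicographic order. Its list is $\{e(v,k,a):a\in[h]\}$.

**Lemma 6.2.** *The uniform fractional assignment has makespan at most $4$, and the integral optimum is at most $2$.*

*Proof.* Charge $e(v,k,a)$ to its line if $v\in V_{k+1}$ and $a\ne a_k$. Otherwise charge it to $v$.

A $(k,a)$-line with $a\ne a_k$ contains at most one point of $V_{k+1}$, so it is charged load at most $1/h$. A point $v$ is charged $1/h$ in each phase with $v\in V_{k+1}$, and $1$ in the at most one phase with $v\in V_k\setminus V_{k+1}$. So every vertex is charged at most $2$. An edge set $S$ touches at most $2r(S)$ vertices, which proves the first claim.

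For the second, place each job of phase $k$ on any slope other than $a_k$. Every vertex is then charged at most $1$. □

**Lemma 6.3.** *Any deterministic online algorithm has makespan at least $h/2$ with probability at least $h^{-h}/2$.*

*Proof.* Let $Q$ be the set of points $v\in V_{h+1}$ whose job is placed on $e(v,k,a_k)$ in every phase $k$.

The input through phase $k$ is determined by $z$ and $a_1,\dots,a_{k-1}$. So the algorithm's choice for $z$ in that phase equals $a_k$ with conditional probability $1/h$. Hence $\Pr[z\in Q]=h^{-h}$.

The set $V_{h+1}$ has $q^h$ points and determines both the input and $Q$. Given $V_{h+1}$, the point $z$ is uniform in it. Thus $\mathbb E[|Q|/q^h]=h^{-h}$. Since this ratio is at most $1$, with probability at least $h^{-h}/2$ we have

$$|Q|\ge\tfrac12h^{-h}q^h\ge hq^{h-1}.$$

The jobs of $Q$ occupy $h|Q|$ edges. For each $k$, only $q^{h-1}$ of the $(k,a_k)$-lines meet $V_{h+1}$. These edges therefore touch at most $|Q|+hq^{h-1}\le2|Q|$ vertices. Their rank is at most $2|Q|$, so the makespan is at least $h/2$. □

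### 6.2 Amplifying the Probability

*Proof of Theorem 6.1.* As in [14], we use independent repetitions. Present $2h^h$ basic instances one after another, on disjoint copies of the graph. The bounds of Lemma 6.2 still hold.

Fix the algorithm's random bits. Lemma 6.3 applies to each copy conditionally on the earlier ones. So the makespan reaches $h/2$ with probability at least $1-1/e$. The graph has $m=2h^{h+2}q^{2h}$ edges, so $\log m=O(h^2\log h)$, and the theorem follows. □

In this instance, equal weights give a fractional assignment within a constant factor of optimal. Weights that are accurate only in that sense therefore cannot give Corollary 1.4.

## 7 Conclusion

Doubly logarithmic online rounding extends from separate machines to every matroid, given either a budget or accurate weights and priorities. Without advance information it fails already for forests.

Three gaps remain. For $T=1$, Theorem 5.1 is a factor $\log\log\log n$ above the known lower bound. Arbitrary job sizes cost us an extra $\log\log m$. Finally, the loss for rounding without predictions lies between $\Omega(\sqrt{\log m/\log\log m})$ and $O(\log m/\log\log m)$, and we do not know its true order.

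## A The Threshold Theorem

We use the main theorem of [12] in its standard formulation for spread distributions.

**Theorem A.1 ([12]).** *There is an absolute constant $K\ge1$ with the following property. Let $W$ be a random subset of a finite set $X$, with $|W|\le n$ always and $n\ge2$. Suppose $\Pr[Q\subseteq W]\le q^{|Q|}$ for all $Q$, and that $p=Kq\log n\le1$. Then a set containing each point of $X$ independently with probability $p$ contains some possible value of $W$ with probability at least $1/2$.*

**Corollary A.2.** *Let $x\in(0,1]^X$ and $\delta=1/(4K\log n)$. Suppose $|W|\le n$ always, and $\Pr[Q\subseteq W]\le\prod_{\omega\in Q}\delta x_\omega$ for all $Q$. Then $R(x)$ contains some possible value of $W$ with probability at least $1/2$.*

*Proof.* Let $\rho=\min_\omega x_\omega$. Replace each $\omega$ by $k_\omega=\lceil x_\omega/\rho\rceil\le2x_\omega/\rho$ clones. Replace each member of $W$ by an independent uniformly chosen clone.

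The resulting set satisfies Theorem A.1 with $q=\delta\rho$ and $p=\rho/4$. A $p$-random set of clones includes a clone of $\omega$ with probability at most $k_\omega p\le x_\omega/2\le1-e^{-x_\omega}$, independently over $\omega$. Its projection to $X$ can therefore be coupled to lie inside $R(x)$. □

## B Proof of Corollary 1.4

Run Algorithm 1 on all jobs, and round them according to their sizes.

**Large jobs.** For $0\le k<\lceil\log_2\ln m\rceil$, class $k$ consists of the jobs with size in $(2^{-k-1}T,\,2^{-k}T]$. It has $O(m\log m)$ jobs. By Lemma 5.6, it fits in $O((\Delta+1)2^k\log\log m)$ slots with high probability.

Each slot adds at most $2^{-k}T$ to the makespan. So each class contributes $O((\Delta+1)T\log\log m)$. There are $O(\log\log m)$ classes, and at most one is nonempty if all sizes are equal.

**Small jobs.** The remaining jobs have size at most $T/\ln m$, and we round them independently. Let $\tau=O((\Delta+1)T)$ be the bound from Theorem 3.1. For a flat $F$ of rank $k\ge1$, the load $L(F)$ from these jobs satisfies

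$$\mathbb E\exp\Big(\frac{\ln m}{T}L(F)\Big)\le\exp\Big(\frac{2\tau k\ln m}{T}\Big).$$

Hence $L(F)>(2\tau+cT)k$ with probability at most $m^{-ck}$. There are at most $m^k$ flats of rank $k$, and the maximum defining $\|L\|$ is attained on a flat. For a large constant $c$, these jobs contribute $O((\Delta+1)T)$ with high probability.

**The worst case bound.** If the next placement would raise the makespan above $T\log m$, switch permanently to the following first-fit rule. Maintain a sequence of initially empty load vectors, called bins. Put each job in the first bin where some listed machine can take it while keeping that bin's makespan at most $2T$.

Consider a bin with final load $z$. Its slack $\sigma(S)=2T\,r(S)-z(S)$ is nonnegative and submodular, hence subadditive. Let $A$ be the union of the lists of jobs rejected by this bin. Each $i\in A$ lies in a set $S_i$ with $\sigma(S_i)<T$. Let $U$ be the union of the $S_i$ over a basis of $A$. Then $\sigma(U)\le T\,r(A)$ and $r(U)\ge r(A)$, so $z(U)\ge T\,r(A)$.

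The rejected jobs have total size at most $T\,r(A)$. So each bin keeps at least half of the total size reaching it, and keeps at least $T$ if it rejects any job. Since the total size is at most $Tm$, only $O(\log m)$ bins are used. The combined algorithm is therefore within a constant factor of the smaller of the two bounds. □
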